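\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=2.9cm]{geometry}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Uniqueness without strict concavity]{Uniqueness without Strict Concavity in Robust Utility Maximization with Intractable Claims under Distributional Ambiguity}
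\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns an investor holding a claim whose law lies in a $\varphi$-divergence ball and whose dependence on the market is unknown. Guan, Liang and Ma linked this problem to a penalized one by duality, and deduced uniqueness for bounded, strictly concave utilities. We strengthen the duality: for concave utility and differentiable $\varphi$, the penalized problem has exactly the same solutions as one classical expected utility problem. In a complete market with an atomless pricing kernel and a binding budget, this removes the need for strict concavity. The optimal payoff is unique for every positive penalty and for all but countably many radii. For additive utilities it is unique at every positive radius, although it can be non-unique at radius zero. With no concavity at all, and for divergences such as relative entropy, it is unique for a generic nominal law. We also give conditions under which radius and penalty correspond through a homeomorphism. Unbounded utilities and claims are allowed. Counterexamples show that the conditions on the pricing kernel and the differentiability of $\varphi$ are necessary.

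\vskip 5pt\noindent
MSC codes: 90C15, 90C46, 90C47, 91G10
\end{abstract}

\maketitle

\section{\bf Introduction}

An investor often holds an exposure that cannot be traded and whose joint law with the market cannot be estimated. \citet{HX} call such an exposure an \textbf{intractable claim} and evaluate a portfolio under the least favorable dependence. \citet{LXZ} solve the expected utility version by quantile methods. \citet{CX} treat an $\alpha$-robust criterion, and \citet{FX} study insurance design. In these works the law of the claim is known.

\citet{GLM} let that law vary in a divergence ball and allow a bivariate utility. They call the result a random distributionally robust optimization (RDRO) problem. Their main theorem is a Legendre--Fenchel duality between the constrained problem and a penalized one. From it they deduce that the optimal decision is unique, for a range of radii, when the utility is bounded and strictly concave.

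Strict concavity excludes piecewise linear utilities and shortfall criteria. Concavity excludes S-shaped preferences and option-like compensation. With a known law these restrictions matter: Example~\ref{ex:zero} has a piecewise linear utility and a continuum of optimal payoffs. We show that ambiguity about the law restores uniqueness. In that example, every positive radius gives exactly one solution.

\subsection{Problem setup}

For a decision set $\cA$, a nominal law $\nu_0$ and a divergence $D(\nu)=D_\varphi(\nu,\nu_0)$, the two problems are
\begin{equation}\label{eq:problems}
J^c(\eta)=\sup_{X\in\cA}\ \inf_{Y\sim\nu,\ D(\nu)\le\eta}\E[U(X,Y)],
\qquad
J^p(\theta)=\sup_{X\in\cA}\ \inf_{Y\sim\nu}\big\{\E[U(X,Y)]+\theta D(\nu)\big\}.
\end{equation}
We ask when the optimal $X$ is unique, and when the radius $\eta$ and the penalty $\theta$ determine each other.

\subsection{Challenges and contributions}

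Without strict concavity, averaging two optimal decisions gives no contradiction. We use the Kantorovich potential of the inner transport problem instead. When the law of the claim is fixed, different optimal decisions can have different potentials. A differentiable divergence prevents this, because the potential equals $\theta\varphi'(\dd\nu/\dd\nu_0)$ for a worst-case law $\nu$. Two difficulties remain. Optimizers of the constrained problem can have different multipliers $\theta$, and without concavity they can also have different worst-case laws.

Our results are as follows. In (2)--(4) the market is complete. In (2) and (3) the pricing kernel is atomless and the budget binds; the latter is automatic if $U$ is strictly increasing in wealth.

\begin{enumerate}
\item \textbf{Duality.} For concave $U$ and differentiable $\varphi$, the solutions of $J^p(\theta)$ are exactly the maximizers of $\E[f_\theta(X)]$ for one concave function $f_\theta$. The solutions of $J^c(\eta)$, $\eta>0$, are obtained by letting $\theta$ run over the multipliers of $\eta$ (Theorems~\ref{thm:dual} and~\ref{thm:effective}).

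\item \textbf{Uniqueness without strict concavity.} Under the same conditions, the optimal decision is unique for every $\theta>0$ and for all but countably many $\eta>0$. There are no exceptional radii for a class of utilities that contains $u(x+y)$ with $u$ concave and nondecreasing (Theorem~\ref{thm:unique}).

\item \textbf{Uniqueness without concavity.} Let $\varphi$ be differentiable, strictly convex and superlinear, and fix $\eta>0$. With no concavity assumption on $U$, the optimal decision is unique for all nominal laws outside countably many Lipschitz hypersurfaces (Theorem~\ref{thm:generic}).

\item \textbf{Uniqueness of the multiplier.} For such $\varphi$, suppose that $U$ is concave, the optimal decision is unique and the pricing kernel has connected support. Then $\eta\mapsto\theta=-(J^c)'(\eta)$ is a homeomorphism on the range where $J^c$ is strictly decreasing (Theorem~\ref{thm:homeo}).

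\item \textbf{Sharpness.} Any atom of the pricing kernel, and any kink of $\varphi$, makes (2) fail for some data. Any gap in the support of the kernel does the same to (4). Without concavity the two problems can have a duality gap (Section~\ref{sec:sharp}).
\end{enumerate}

Compared with \citet{GLM}, we remove the strict concavity required in their Theorem~5.2. We also turn the correspondence of their Theorem~4.1, which they describe as an existence statement, into a bijection. The model, the constrained--penalized duality and the midpoint argument in Lemma~\ref{lem:concave} are theirs. Theorems~\ref{thm:exist} and~\ref{thm:dual} extend their results to unbounded data by standard arguments. The main new material begins with Theorem~\ref{thm:effective}.

Compared with the work on claims of known law, \citet{LXZ}, \citet{CX} and \citet{FX} all assume a strictly concave utility. \citet{CXZ} solve a particular non-concave problem, goal-reaching, under dependence uncertainty alone.

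Compared with optimal transport and decision theory, Lemma~\ref{lem:potential} is a version of the optimality conditions of \citet{LMS}, which we prove directly in the form needed. Preferences that are suprema of expected utilities go back to \citet{Machina}, and \citet{BCV} rationalize a given optimal payoff by an expected utility. Our argument needs one utility that describes \emph{all} optimal decisions. Lemma~\ref{lem:classical} is a classical argument; see \citet{AP} and \citet{Reichlin}. Deriving generic uniqueness from the convexity of a value function is also a known device \citep{Mane}, and we use a theorem of \citet{Zajicek} for it.

\subsection{Organization}

Section~\ref{sec:form} states the model and Section~\ref{sec:exist} proves existence. Section~\ref{sec:dual} treats duality. Section~\ref{sec:unique} contains the three uniqueness theorems, Section~\ref{sec:sharp} gives the counterexamples, and Section~\ref{sec:concl} concludes. Two routine verifications are placed in the appendices.

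\section{\bf Problem formulation}\label{sec:form}

\subsection{The RDRO framework}

Let $(\Omega,\mathcal F,\mP)$ be a non-atomic probability space. Let $\cX\subset\mR^n$ be closed and convex, let $\cY\subset\mR^m$ be closed, and fix $\nu_0\in\mathcal P(\cY)$. The decision set $\cA$ is a nonempty set of $\cX$-valued random variables, identified up to null sets.

Let $\varphi:[0,\infty)\to[0,\infty]$ be convex and lower semicontinuous with $\varphi(1)=0$. Write $\varphi'_\infty=\lim_{s\to\infty}\varphi(s)/s$ and $\varphi^*(t)=\sup_{s\ge0}\{st-\varphi(s)\}$. For a probability measure with Lebesgue decomposition $\nu=\sigma\nu_0+\nu^\perp$, put
\[
D(\nu)=D_\varphi(\nu,\nu_0)=\int\varphi(\sigma)\,\dd\nu_0+\varphi'_\infty\,\nu^\perp(\cY),
\qquad D_\eta=\{\nu\in\mathcal P(\cY):D(\nu)\le\eta\},
\]
where $\infty\cdot0=0$. The divergence is jointly convex and weakly lower semicontinuous \citep[Corollary~2.9]{LMS}.

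\begin{definition}
The function $\varphi$ is \emph{superlinear} if $\varphi'_\infty=\infty$. It is \emph{smooth} if it is finite and differentiable on $(0,\infty)$; we then set $\varphi'(0)=\varphi'(0+)\in[-\infty,0]$. It is \emph{regular} if it is smooth, strictly convex and superlinear.
\end{definition}

The Kullback--Leibler (KL) and $\chi^2$ divergences are regular. The Hellinger and Burg divergences are smooth. The following two assumptions hold throughout.

\begin{assumption}[Utility function]\label{as:U}
The function $U:\cX\times\cY\to\mR$ is continuous, and $|U(x,y)|\le a(x)+b(y)$ for continuous $a,b\ge0$. Moreover, either
\begin{enumerate}
\item[(a)] $\cY$ is compact and $b=0$; or
\item[(b)] $\varphi$ is superlinear and $\int\varphi^*(kb)\,\dd\nu_0<\infty$ for every $k>0$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Decision set]\label{as:A}
The set $\cA_d$ of laws of elements of $\cA$ is weakly compact, and $\{a(X):X\in\cA\}$ is uniformly integrable.
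\end{assumption}

We speak of the \emph{concave case} when $\cA$ is convex and every $U(\cdot,y)$ is concave. The duality theorem of \citet{GLM} falls under the concave case and (a), with $a$ constant. Indeed, their utility is bounded and their Assumption~4.3 forces $\cY$ to be compact.

\subsection{The market model and examples}

In the \emph{market model}, $\cX=[0,\infty)$ and
\[
\cA=\cA(w)=\{X\ge0:\E[\rho X]\le w\}.
\]
Here $w>0$ is the initial capital, and the pricing kernel $\rho>0$ is integrable. We assume
\begin{equation}\label{eq:growth}
\E\Big[\sup_{x\ge0}\{a(x)-\epsilon\rho x\}\Big]<\infty\qquad\text{for every }\epsilon>0.
\end{equation}
Appendix~\ref{app:market} shows that Assumption~\ref{as:A} then holds for every $w$. We call $\rho$ \emph{atomless} if its law has no atoms.

One of our statements uses the following condition. It says that the impact of the claim changes monotonically with wealth.

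\begin{enumerate}
\item[(M)] The functions $x\mapsto|U(x,y)-U(x,y')|$, $y,y'\in\cY$, are all nonincreasing or all nondecreasing.
\end{enumerate}

\begin{example}[Additive utility]
Let $\rho$ be lognormal, let $\cY\subset\mR$ be compact, and let $U(x,y)=u(x+y)$. Suppose that $u$ is continuous and $|u(t)|\le C(1+|t|^p)$ for some $p\in(0,1)$. Then Assumption~\ref{as:U} and \eqref{eq:growth} hold, since $\rho$ has all negative moments. This includes S-shaped power utilities. If $u$ is concave and nondecreasing, then (M) holds.
\end{example}

\begin{example}[Multiplicative utility]
If $U(x,y)=\beta(y)v(x)$ with $v\ge0$ nondecreasing, then (M) holds.
\end{example}

\subsection{Notations and concepts}

Let $\Pi(\mu,\nu)$ be the set of couplings of $\mu$ and $\nu$. For $\gamma\in\Pi(\mu,\nu)$ write $\cR(\gamma)=D(\nu)$. Let $\Gamma_X$ be the set of plans whose first marginal is the law of $X$ and which satisfy $\cR(\gamma)<\infty$. For $\eta,\theta\ge0$ define
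\[
I^c(\eta,X)=\inf_{\gamma\in\Gamma_X,\ \cR(\gamma)\le\eta}\int U\,\dd\gamma,
\qquad
I^p(\theta,X)=\inf_{\gamma\in\Gamma_X}\Big\{\int U\,\dd\gamma+\theta\cR(\gamma)\Big\}.
\]
The divergence is thus required to be finite even when $\theta=0$. By Appendix~\ref{app:coupling}, these are the inner values in \eqref{eq:problems}. A minimizer is called a \emph{worst-case plan}.

The sets of optimal decisions for $J^c(\eta)$ and $J^p(\theta)$ are denoted by $S^c(\eta)$ and $S^p(\theta)$. The set of \emph{multipliers} of $\eta$ is
\[
\Theta(\eta)=\{\theta\ge0:J^p(\theta)-\theta\eta=J^c(\eta)\}.
\]
For a function $f$ on $\cX$, let $M(f)$ be the set of maximizers of $\E[f(X)]$ over $\cA$. The symbol $\partial$ denotes the subdifferential of a convex function or the superdifferential of a concave one. Quantile functions are denoted by $Q$.

\section{\bf Existence of the optimal decision}\label{sec:exist}

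\begin{lemma}\label{lem:compact}
Each $D_\eta$ is weakly compact, and $\gamma\mapsto\int U\,\dd\gamma$ is weakly continuous on the plans with marginals in $\cA_d$ and $D_\eta$. For each $\epsilon>0$ there is $C_\epsilon$ such that $\int b\,\dd\nu\le\epsilon D(\nu)+C_\epsilon$ for all $\nu$.
\end{lemma}

\begin{proof}
In case (b), Young's inequality gives
\[
k\int v\,\dd\nu\le D(\nu)+\int\varphi^*(kv)\,\dd\nu_0
\]
for Borel $v\ge0$ and $k>0$. Here $\varphi^*$ is finite on $[0,\infty)$ and $\varphi^*(0)=0$. The choice $v=b$ proves the last assertion. Now take $v=\one_{\{|y|>K\}}$ or $v=b\one_{\{b>K\}}$, and let $K\to\infty$ and then $k\to\infty$. This shows that $D_\eta$ is tight and that $b$ is uniformly integrable over $D_\eta$. In case (a) these facts are trivial. Finally, $D_\eta$ is closed, and $U$ is continuous and uniformly integrable over the stated plans.
\end{proof}

\begin{theorem}\label{thm:exist}
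For $\eta\ge0$, $\theta>0$ and $X\in\cA$, both $I^c(\eta,X)$ and $I^p(\theta,X)$ have worst-case plans, and $J^c(\eta)$ and $J^p(\theta)$ are finite. The sets $S^c(\eta)$ and $S^p(\theta)$ are nonempty for all $\eta,\theta\ge0$.
\end{theorem}

\begin{proof}
An inner minimizing sequence has bounded divergence. For the penalized problem this follows from Lemma~\ref{lem:compact} with $\epsilon=\theta/2$. The sequence is therefore tight, and any limit point is a minimizer. All inner values are at most $\sup_{X\in\cA}\E[a(X)]+\int b\,\dd\nu_0$.

Let $\mu_k\to\mu$ in $\cA_d$, and let $\gamma\in\Pi(\mu,\nu)$ with $D(\nu)<\infty$. By Skorokhod representation and disintegration, some probability space carries $(Z,Y)\sim\gamma$ and $Z_k\sim\mu_k$ with $Z_k\to Z$ a.s. Lemma~\ref{lem:compact} gives $\E[U(Z_k,Y)]\to\int U\,\dd\gamma$. Hence both inner values are upper semicontinuous functions of the law of $X$, and they attain their suprema on $\cA_d$.
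\end{proof}

\section{\bf Duality}\label{sec:dual}

We first establish the dual relation under our assumptions. We then identify the potential of the inner problem and use it to describe the whole solution set.

\subsection{The dual relation}

\begin{lemma}\label{lem:concave}
In the concave case, $I^c(\eta,\cdot)$ and $J^p$ are concave, and $I^p$ is jointly concave. Let $X_1,X_2$ both belong to $S^c(\eta)$, or both to $S^p(\theta)$ with $\theta>0$, and put $X_0=(X_1+X_2)/2$. Then there is a random variable $Y$ on $\Omega\times[0,1]$ such that the law of $(X_i,Y)$ is a worst-case plan for $i=0,1,2$. Moreover, $U(\cdot,Y)$ is a.s.\ affine between $X_1$ and $X_2$.
\end{lemma}

\begin{proof}
By disintegration, every plan in $\Gamma_X$ is the law of $(X,Y)$ for some $Y$ on $\Omega\times[0,1]$. Thus $I^p$ is the infimum, over such $Y\sim\nu$ with $D(\nu)<\infty$, of the jointly concave functions $(\theta,X)\mapsto\E[U(X,Y)]+\theta D(\nu)$. So $I^p$ is concave, and so is its partial supremum $J^p$. The same argument applies to $I^c(\eta,\cdot)$.

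In the constrained case, let $Y$ realize a worst-case plan for $X_0$. Then
\[
J^c(\eta)\ge\E[U(X_0,Y)]\ge\tfrac12\E[U(X_1,Y)]+\tfrac12\E[U(X_2,Y)]\ge J^c(\eta).
\]
Equality throughout proves both assertions. In the penalized case, add $\theta D(\nu)$ to the two middle terms.
\end{proof}

\begin{theorem}[Dual relation]\label{thm:dual}
\leavevmode
\begin{enumerate}
\item For $\eta\ge0$ we have $J^c(\eta)=\sup_{\theta\ge0}\{J^p(\theta)-\theta\eta\}$. For $\eta>0$,
\begin{equation}\label{eq:union}
S^c(\eta)=\bigcup_{\theta\in\Theta(\eta)}S^p(\theta).
\end{equation}
\item Let $\eta\ge0$, $\theta\in\Theta(\eta)$ and $X\in S^p(\theta)$. Then $X\in S^c(\eta)$. Every worst-case plan $\gamma$ for $I^c(\eta,X)$ is one for $I^p(\theta,X)$, and $\theta(\cR(\gamma)-\eta)=0$.
\item In the concave case, for $\theta>0$,
\begin{equation}\label{eq:reverse}
J^p(\theta)=\min_{\eta\ge0}\{J^c(\eta)+\theta\eta\},
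\end{equation}
and the conditions $\theta\in\Theta(\eta)$, $\eta\in\partial J^p(\theta)$ and $-\theta\in\partial J^c(\eta)$ are equivalent.
\item If $\cA$ is convex and every $U(\cdot,y)$ is strictly concave, then $S^c(\eta)$ is a singleton for every $\eta\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For fixed $X$, the function $I^c(\cdot,X)$ is finite, convex and nonincreasing on $[0,\infty)$. It is right-continuous at $0$ by Lemma~\ref{lem:compact}, since worst-case plans for $\eta_k\downarrow0$ have a limit point of zero divergence. Also $I^p(\theta,X)=\inf_{\eta\ge0}\{I^c(\eta,X)+\theta\eta\}$. The Fenchel--Moreau theorem gives
\begin{equation}\label{eq:inner}
I^c(\eta,X)=\sup_{\theta\ge0}\{I^p(\theta,X)-\theta\eta\},
\end{equation}
and the supremum is attained when $\eta>0$. Taking the supremum over $X$ proves the first formula in (1). If $X\in S^c(\eta)$ and $\theta$ attains \eqref{eq:inner}, then $\theta\in\Theta(\eta)$ and $X\in S^p(\theta)$. This is one inclusion in \eqref{eq:union}.

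In the setting of (2),
\[
J^p(\theta)\le\int U\,\dd\gamma+\theta\cR(\gamma)\le I^c(\eta,X)+\theta\eta\le J^c(\eta)+\theta\eta=J^p(\theta).
\]
This proves (2) and the other inclusion.

For (3), $J^p$ is concave and nondecreasing, so $\emptyset\ne\partial J^p(\theta)\subset[0,\infty)$. By (1), $J^p(\theta)\le J^c(\eta)+\theta\eta$, with equality exactly when $\eta\in\partial J^p(\theta)$. This gives \eqref{eq:reverse} and identifies its minimizers, which proves the equivalences. Part (4) follows from the last assertion of Lemma~\ref{lem:concave}.
\end{proof}

By (1), $J^c$ is always convex and $\Theta(\eta)\subset-\partial J^c(\eta)$.

\subsection{Characterization of the potential}

Let $\varphi$ be smooth, and put $\Psi(s)=s\varphi'(s)-\varphi(s)$, with $\Psi(0)=-\varphi(0)$. Let $\theta\ge0$ and $X\in\cA$. Suppose that $\gamma\in\Pi(\mu,\nu)$ is a worst-case plan for $I^p(\theta,X)$, with $\nu=\sigma\nu_0+\nu^\perp$. Define $g=\theta\varphi'(\sigma)$ and $\psi=\theta\Psi(\sigma)$, both equal to zero if $\theta=0$. The \emph{effective utility} is
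\begin{equation}\label{eq:f}
f(x)=\min\Big\{\essinf_{y}\,[U(x,y)+g(y)],\ \ \inf_{y\in\cY}U(x,y)+\theta\varphi'_\infty\Big\}\in[-\infty,\infty).
\end{equation}
The essential infimum refers to $\nu_0$. The second entry is omitted when $\varphi$ is superlinear.

\begin{lemma}\label{lem:potential}
In this setting the following statements hold.
\begin{enumerate}
\item We have $g,\psi\in L^1(\nu_0)$. The function $f$ is upper semicontinuous, and $f\le a+C$ for a constant $C$.
\item Whenever $\E[a(X')]<\infty$,
\begin{equation}\label{eq:minorant}
I^p(\theta,X')\ge\E[f(X')]-\int\psi\,\dd\nu_0,
\end{equation}
with equality for $X'=X$. The inequality remains true, with the same $f$ and $\psi$, if the nominal law is replaced by an equivalent law with bounded density.
\item There is a $\nu_0$-null set $N_0$ with the following property. Let $N\supset N_0$ be a Borel $\nu_0$-null set. If $\varphi$ is superlinear, put $\cY_0=\cY\setminus N$. Otherwise put $\cY_0=\cY$ and redefine $g=\theta\varphi'_\infty$ on $N$. Then
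\[
f(x)=\inf_{y\in\cY_0}\{U(x,y)+g(y)\}\quad\text{for all }x,
\qquad f(x)=U(x,y)+g(y)\quad\gamma\text{-a.e.}
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cK$ be the convex set of probability measures $\kappa=\tau\nu_0+\kappa^\perp$ with $\tau$ bounded, and with $\kappa^\perp=0$ if $\varphi$ is superlinear. For $\kappa\in\cK\cup\{\nu\}$ write
\[
\ell(\kappa)=\int g\tau\,\dd\nu_0+\theta\varphi'_\infty\kappa^\perp(\cY).
\]

\textbf{Step 1}: \textit{We have $g,\sigma g\in L^1(\nu_0)$, and}
\begin{equation}\label{eq:VI}
\int U\,\dd\gamma+\ell(\nu)\le\int U\,\dd\gamma'+\ell(\kappa)\qquad\text{for }\kappa\in\cK,\ \gamma'\in\Pi(\mu,\kappa).
\end{equation}

Suppose first that $\tau$ is bounded away from zero, so that $\gamma'\in\Gamma_X$. For $\theta=0$, \eqref{eq:VI} is the optimality of $\gamma$. For $\theta>0$, comparison with $(1-t)\gamma+t\gamma'$ gives
\[
0\le\int U\,\dd(\gamma'-\gamma)+\theta\int\frac{\varphi(\sigma+t(\tau-\sigma))-\varphi(\sigma)}{t}\,\dd\nu_0+\theta\varphi'_\infty(\kappa^\perp-\nu^\perp)(\cY).
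\]
The quotient is at most the integrable function $\varphi(\tau)-\varphi(\sigma)$, and it decreases to $\varphi'(\sigma)(\tau-\sigma)$ as $t\downarrow0$. By monotone convergence, the limit is integrable and satisfies the same inequality.

The choice $\kappa=\nu_0$ shows that $\varphi'(\sigma)(1-\sigma)$ is integrable. Now $\varphi'$ is bounded on $[1/2,2]$, and $\max\{1,s\}\le2|1-s|$ outside this interval. Hence $g$, $\sigma g$ and $\psi$ are integrable, and the limit inequality is \eqref{eq:VI}. For general $\kappa\in\cK$, apply this to $(1-\epsilon)\gamma'+\epsilon\,\mu\otimes\nu_0$ and let $\epsilon\downarrow0$.

\textbf{Step 2}: \textit{An upper bound for $I^p(\theta,X)$.}

For $\kappa\in\cK$ put $f_\kappa(x)=\int U(x,y)\,\kappa(\dd y)+\ell(\kappa)$. This function is continuous, and $|f_\kappa|\le a+C_\kappa$. Clearly $f_\kappa\ge f$. Normalized restrictions of $\nu_0$ approach the first entry of \eqref{eq:f}. If $\varphi'_\infty<\infty$, then $\delta_y\in\cK$ and $\ell(\delta_y)\le\theta\varphi'_\infty$ for every $y$. Thus $f=\inf_{\kappa\in\cK}f_\kappa$, which completes (1).

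By the Lindel\"of property, $f=\inf_j f_{\kappa_j}$ for some sequence $(\kappa_j)$. Fix $k$, and let $j(x)$ be the first index minimizing $f_{\kappa_j}(x)$ over $j\le k$. The plan $\mu(\dd x)\kappa_{j(x)}(\dd y)$ has its second marginal in $\cK$. So \eqref{eq:VI} yields
\[
\int U\,\dd\gamma+\ell(\nu)\le\int\min_{j\le k}f_{\kappa_j}\,\dd\mu .
\]
Let $k\to\infty$ and use $\ell(\nu)=\theta D(\nu)+\int\psi\,\dd\nu_0$. We obtain $I^p(\theta,X)\le\E[f(X)]-\int\psi\,\dd\nu_0$.

\textbf{Step 3}: \textit{The lower bound.}

Choose points $(x_j,f(x_j))$ that are dense in the graph of $f$ over $\{f>-\infty\}$. Choose a null set $N_0$ carrying $\nu^\perp$, outside which $g$ is finite and $f(x_j)\le U(x_j,y)+g(y)$ for all $j$. Since $U$ is continuous, this inequality extends to all $x$. Together with $g\le\theta\varphi'_\infty$ in the non-superlinear case, this gives the first formula in (3).

Let $\gamma'\in\Gamma_{X'}$ have second marginal $\kappa=\tau\nu_0+\kappa^\perp$, and choose $N\supset N_0$ carrying $\kappa^\perp$. Convexity of $\varphi$ gives $g\tau\le\theta\varphi(\tau)+\psi$ a.e. Therefore
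\[
\E[f(X')]\le\int U\,\dd\gamma'+\int g\,\dd\kappa\le\int U\,\dd\gamma'+\theta D(\kappa)+\int\psi\,\dd\nu_0 .
\]
This proves \eqref{eq:minorant}. The computation uses only the null sets of $\nu_0$ and the integrability of $\psi$, so it also applies to the modified nominal laws in (2). For $\gamma'=\gamma$, Step~2 forces equality throughout. This completes (2) and (3).
\end{proof}

\subsection{Reduction to a classical problem}

\begin{theorem}[Effective utility]\label{thm:effective}
Let $\varphi$ be smooth. Suppose that $\theta>0$, or that $\theta\in\Theta(\eta)$ for some $\eta$. Let $f$ be built from some $X\in S^p(\theta)$ and a worst-case plan for $I^p(\theta,X)$. Then $X\in M(f)\subset S^p(\theta)$.

In the concave case, $f=f_\theta$ is concave and depends on neither the decision nor the plan. Consequently,
\[
S^p(\theta)=M(f_\theta),\qquad\text{and}\qquad S^c(\eta)=\bigcup_{\theta\in\Theta(\eta)}M(f_\theta)\quad\text{for }\eta>0.
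\]
\end{theorem}

\begin{proof}
A worst-case plan exists by Theorem~\ref{thm:exist} or Theorem~\ref{thm:dual}(2). For $X'\in\cA$, Lemma~\ref{lem:potential} gives
\[
\E[f(X')]-\int\psi\,\dd\nu_0\le I^p(\theta,X')\le J^p(\theta)=\E[f(X)]-\int\psi\,\dd\nu_0 .
\]
This proves the first assertion.

In the concave case, $f$ is an infimum of concave functions. It remains to show that $g$ is unique $\nu_0$-a.e., which is trivial for $\theta=0$. Let $\theta>0$, and take two worst-case plans for the same decision, with densities $\sigma_1$ and $\sigma_2$. Their average cannot have a smaller cost. So $\varphi$ is affine between $\sigma_1(y)$ and $\sigma_2(y)$ for a.e.\ $y$, and differentiability gives $\varphi'(\sigma_1)=\varphi'(\sigma_2)$. Thus $g$ depends only on the decision. By Lemma~\ref{lem:concave}, any two optimal decisions have worst-case plans with the same second marginal, so they have the same $g$.
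\end{proof}

\section{\bf Uniqueness of the optimal decision}\label{sec:unique}

In the market model, we say that \emph{the budget binds} on a set of decisions if all its elements satisfy $\E[\rho X]=w$. If $U$ is strictly increasing in $x$, the budget binds on $S^c(\eta)$ for $\eta\ge0$ and on $S^p(\theta)$ for $\theta>0$. Indeed, a worst-case plan exists for $X+\epsilon$, and shifting it by $-\epsilon$ shows that $X+\epsilon$ is strictly better than $X$.

\subsection{The classical problem}

\begin{lemma}\label{lem:classical}
In the market model, let $f:[0,\infty)\to[-\infty,\infty)$ be upper semicontinuous with $f\le a+C$. Let $X\in\cA(w)$ satisfy $\E[f(X)]>-\infty$.
\begin{enumerate}
\item Let $\lambda\ge0$, and suppose that $\E[f(X')-\lambda\rho X']\le\E[f(X)]-\lambda w$ for all $X'\ge0$ of finite price. Then $X$ a.s.\ maximizes $x\mapsto f(x)-\lambda\rho x$.
\item Suppose that $\rho$ is atomless, $X\in M(f)$, and the budget binds on $M(f)$. Then $M(f)=\{X\}$, and $X$ is a nonincreasing function of $\rho$. Almost surely, $X$ is not interior to an interval on which $f$ is finite and affine.
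\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fix $x$, and replace $X$ by $x$ on the event $\{f(x)-\lambda\rho x>f(X)-\lambda\rho X\}$. The hypothesis shows that this event is null. A countable dense subset of the graph of $f$ then handles all $x$ at once.

(2) Every element of $M(f)$ is at least $x_0=\inf\{x:f(x)>-\infty\}$. If $x_0\E[\rho]=w$, each equals $x_0$ and we are done. Otherwise the nondecreasing function $V(w')=\sup_{X'\in\cA(w')}\E[f(X')]$ is finite near $w$.

The function $V$ is concave. Indeed, take $X_1,X_2$ with finite prices and utilities, and $t\in(0,1)$. Lyapunov's convexity theorem gives an event carrying the fraction $t$ of each of the four expectations $\E[f(X_i)]$, $\E[\rho X_i]$. Use $X_1$ on this event and $X_2$ elsewhere. Hence there is $\lambda\in\partial V(w)$, and (1) applies with this $\lambda\ge0$ to every element of $M(f)$.

If $\lambda=0$, let $x_1$ be the smallest maximizer of $f$. The constant $x_1$ lies in $M(f)$ and is dominated by every element of $M(f)$. Since the budget binds, $M(f)=\{x_1\}$.

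If $\lambda>0$, let $T(r)$ be the set of maximizers of $f(x)-\lambda rx$. For $r<r'$, every point of $T(r)$ is at least every point of $T(r')$. So $T(r)$ has more than one point for only countably many $r$. As $\rho$ is atomless, $T(\rho)$ is a.s.\ a singleton.

In both cases $X$ is a.s.\ the smallest maximizer of $f(x)-\lambda\rho x$. Such a point cannot be interior to an interval on which $f$ is finite and affine.
\end{proof}

\subsection{Uniqueness without strict concavity}

\begin{theorem}\label{thm:unique}
In the market model, let $\rho$ be atomless, $\varphi$ smooth, and every $U(\cdot,y)$ concave. In each statement, assume that the budget binds on the solution set concerned.
\begin{enumerate}
\item For every $\theta>0$, the set $S^p(\theta)$ has exactly one element $X_\theta$. It is a nonincreasing function of $\rho$.
\item For every $\eta>0$, the set $S^c(\eta)$ is an affine image of the interval $\Theta(\eta)$. It is a singleton whenever $J^c$ is differentiable at $\eta$, and hence for all but countably many $\eta$.
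\item Under \textup{(M)}, $S^c(\eta)$ is a singleton for every $\eta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Combine Theorem~\ref{thm:effective} with Lemma~\ref{lem:classical}(2).

(2) The same argument gives $S^p(\theta)=\{X_\theta\}$ for every $\theta\in\Theta(\eta)$, including $\theta=0$. The pairs $(\theta,X_\theta)$ with $\theta\in\Theta(\eta)$ are exactly the maximizers of the concave function $I^p(\theta,X)-\theta\eta$. They form a convex set, so $\theta\mapsto X_\theta$ is affine on $\Theta(\eta)$. Now use \eqref{eq:union} and $\Theta(\eta)\subset-\partial J^c(\eta)$.

(3) Let $\theta_1<\theta_2$ belong to $\Theta(\eta)$. Put $\theta_0=(\theta_1+\theta_2)/2$ and $X_i=X_{\theta_i}$, so that $X_0=(X_1+X_2)/2$. We show that $X_1$ and $X_2$ are a.s.\ ordered.

Take $Y$ from Lemma~\ref{lem:concave}, applied to the constrained problem. By Theorem~\ref{thm:dual}(2), the law of $(X_i,Y)$ is a worst-case plan for $I^p(\theta_i,X_i)$. The three plans have the same second marginal. Lemma~\ref{lem:potential}(3), with a common null set, therefore gives a set $\cY_0$ and a finite function $G$ on it such that
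\[
f_{\theta_i}(x)=\inf_{y\in\cY_0}\{U(x,y)+\theta_iG(y)\},\qquad i=0,1,2.
\]
For $x=X_i$ the infimum is a.s.\ attained at $Y$.

Let $B=\{X_1<X_2\}$ if the functions in (M) are nonincreasing, and $B=\{X_1>X_2\}$ otherwise. Fix an outcome in $B$ outside the exceptional null sets, and fix $y\in\cY_0$. Put
\[
\Delta(x)=U(x,y)-U(x,Y),\qquad\delta=G(y)-G(Y).
\]
Then $\Delta(X_i)+\theta_i\delta\ge0$. The function $\Delta$ is continuous and $|\Delta|$ is monotone, so $\Delta$ does not change sign. For $x$ between $X_1$ and $X_2$, the choice of $B$ gives $|\Delta(X_2)|\le|\Delta(x)|\le|\Delta(X_1)|$. If $\Delta\ge0$, then
\[
\Delta(x)+\theta_0\delta\ge\frac{\theta_0}{\theta_2}\big(\Delta(X_2)+\theta_2\delta\big)\ge0 .
\]
If $\Delta\le0$, then $\delta\ge0$ because $\theta_2>0$, and
\[
\Delta(x)+\theta_0\delta\ge\Delta(X_1)+\theta_1\delta\ge0 .
\]
Since $y$ was arbitrary, $f_{\theta_0}(x)=U(x,Y)+\theta_0G(Y)$ for all $x$ between $X_1$ and $X_2$. By Lemma~\ref{lem:concave}, this function is affine there, and $X_0$ is an interior point of the interval. Lemma~\ref{lem:classical}(2) now gives $\mP(B)=0$.

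Thus $X_1$ and $X_2$ are ordered. Both have price $w$, so they are equal.
\end{proof}

\subsection{Uniqueness without concavity}

We now perturb the nominal law. Consider the separable Banach space and its open convex subset
\[
E=\Big\{h\in C_0(\operatorname{supp}\nu_0):\int h\,\dd\nu_0=0\Big\},\qquad O=\{h\in E:\inf h>-1\}.
\]
For $h\in O$, the law $\nu_h=(1+h)\nu_0$ again satisfies Assumption~\ref{as:U}. If $\nu_0$ has finite support, these are all the laws with that support.

A \emph{Lipschitz hypersurface} is the graph of a Lipschitz function over a closed hyperplane. A countable union of such sets is meager, and it is Lebesgue-null in finite dimensions. We use the following result of \citet{Zajicek}: a continuous convex function on an open convex subset of a separable Banach space has a unique subgradient outside countably many Lipschitz hypersurfaces.

\begin{theorem}[Generic uniqueness]\label{thm:generic}
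Let $\varphi$ be regular and $\eta>0$. No concavity is assumed. For all $h\in O$ outside countably many Lipschitz hypersurfaces, the problem with nominal law $\nu_h$ has exactly one multiplier $\theta$, and
\[
S^c(\eta)=S^p(\theta)=M(f)
\]
for one effective utility $f$. In the market model with atomless $\rho$, the optimal decision is unique for every such $h$ at which the budget binds.
\end{theorem}

\begin{proof}
\textbf{Step 1}: \textit{Optimal decisions give subgradients.}

Let $F(h)$ be the value $J^c(\eta)$ for the nominal law $\nu_h$. By joint convexity of the divergence, $I^c(\eta,X)$ is convex in $h$. Hence $F$ is convex. It is finite and at most $\sup_X\E[a(X)]+\int b\,\dd\nu_h$, so it is continuous.

Fix $h$. Take $\theta\in\Theta(\eta)$, $X\in S^p(\theta)$ and a worst-case plan for $I^c(\eta,X)$, with second marginal $\sigma\nu_h$. By Theorem~\ref{thm:dual}(2), we may form $f$ and $\psi=\theta\Psi(\sigma)$ relative to $\nu_h$. Formula \eqref{eq:inner} and Lemma~\ref{lem:potential}(2) give, for $h'\in O$,
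\[
F(h')\ge\E[f(X)]-\int\psi\,\dd\nu_{h'}-\theta\eta=F(h)-\int(h'-h)\psi\,\dd\nu_0 .
\]
Thus $k\mapsto-\int k\psi\,\dd\nu_0$ is a subgradient of $F$ at $h$.

Assume from now on that this subgradient is unique. An integrable function that annihilates $E$ is a.e.\ constant. So any two of the above choices satisfy
\begin{equation}\label{eq:psi}
\theta_1\Psi(\sigma_1)-\theta_2\Psi(\sigma_2)=c\qquad\nu_h\text{-a.e.}
\end{equation}
for a constant $c$. Superlinearity gives $\int\sigma_i\,\dd\nu_h=1$. Regularity makes $\Psi$ continuous and strictly increasing.

\textbf{Step 2}: \textit{The multipliers agree.}

Suppose that $\theta_1>\theta_2$. By Theorem~\ref{thm:dual}(2), $\int\varphi(\sigma_1)\,\dd\nu_h=\eta>0$, so $\sigma_1$ is not constant. Then \eqref{eq:psi} forces $\theta_2>0$, and hence $\int\varphi(\sigma_2)\,\dd\nu_h=\eta$ too. With $p=c/(\theta_1-\theta_2)$, we have
\[
\theta_1\big(\Psi(\sigma_1)-p\big)=\theta_2\big(\Psi(\sigma_2)-p\big).
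\]
Therefore $\sigma_2-\sigma_1$ and $\Psi(\sigma_1)-p$ have the same sign and vanish together. The first has integral zero, and the second is not a.e.\ zero. So both signs occur, and $\Psi(s_0)=p$ for some $s_0>0$. It follows that
\[
0\le\big(\varphi'(\sigma_1)-\varphi'(s_0)\big)(\sigma_2-\sigma_1)\le\varphi(\sigma_2)-\varphi(\sigma_1)-\varphi'(s_0)(\sigma_2-\sigma_1).
\]
The first inequality is strict on a set of positive measure, while the right side has $\nu_h$-integral zero. This contradiction proves $\theta_1=\theta_2=:\theta$.

\textbf{Step 3}: \textit{The effective utilities agree.}

For $\theta=0$ this is immediate from \eqref{eq:f}. For $\theta>0$, \eqref{eq:psi} shows that $\sigma_1-\sigma_2$ has the sign of $c$. Its integral is zero, so $\sigma_1=\sigma_2$.

All optimal decisions thus have the same $f$. Theorem~\ref{thm:effective} and \eqref{eq:union} give $S^c(\eta)=S^p(\theta)=M(f)$. The last assertion follows from Lemma~\ref{lem:classical}(2).
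\end{proof}

\subsection{Uniqueness of the multiplier}

Define the saturation radius
\[
\bar\eta=\inf\{\eta\ge0:J^c\text{ is constant on }[\eta,\infty)\}\in[0,\infty].
\]

\begin{theorem}\label{thm:homeo}
In the market model, let $\varphi$ be regular and every $U(\cdot,y)$ concave. Suppose that the support of the law of $\rho$ is an interval and that $\bar\eta>0$.
\begin{enumerate}
\item The function $J^p$ is continuously differentiable on $(0,\infty)$, and $\Theta(0)=\emptyset$.
\item The function $J^c$ is differentiable at every $\eta\in(0,\bar\eta)$ for which $S^c(\eta)$ is a singleton.
\item Suppose that $S^c(\eta)$ is a singleton for all $\eta\in(0,\bar\eta)$, as in Theorem~\ref{thm:dual}(4) or Theorem~\ref{thm:unique}(3). Then $\theta(\eta)=-(J^c)'(\eta)$ is a decreasing homeomorphism from $(0,\bar\eta)$ onto an interval $(\underline\theta,\infty)$. Its inverse is $(J^p)'$, and $S^c(\eta)=S^p(\theta(\eta))$.
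\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1}: \textit{A criterion for saturation.}

Let $0<\theta\in\Theta(\eta)$ and $X\in S^p(\theta)$. Let $\gamma$ be a worst-case plan for $I^c(\eta,X)$, with second marginal $\nu=\sigma\nu_0$. We claim that if $\sigma$ is $\nu$-a.e.\ constant, then $\eta\ge\bar\eta$.

Up to a $\nu_0$-null set, $\sigma$ takes only this constant value and zero. So $g$ equals its essential maximum $\nu$-a.e. Lemma~\ref{lem:potential}(3) then gives $U(x,y)=\inf_{\cY_0}U(x,\cdot)$ for $\gamma$-a.e.\ $(x,y)$. Thus $\gamma$ minimizes $\int U\,\dd\gamma$ over all of $\Gamma_X$. For $\eta'\ge\eta$ we get $J^c(\eta')\ge I^c(\eta',X)=J^c(\eta)$, which proves the claim.

\textbf{Step 2}: \textit{Proof of (1).}

Fix $\theta>0$ and $X\in S^p(\theta)$. By Theorem~\ref{thm:dual}, every $\eta\in\partial J^p(\theta)$ is the divergence of a worst-case plan for $I^p(\theta,X)$. Since $\varphi$ is strictly convex and superlinear, these plans have the same second marginal. So the concave function $J^p$ is differentiable, and hence $C^1$.

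If $\Theta(0)$ were nonempty, it would contain a positive number, because $J^p$ is nondecreasing. As $D_0=\{\nu_0\}$, Step~1 would give $\bar\eta=0$.

\textbf{Step 3}: \textit{Proof of (2).}

For $0<\eta<\bar\eta$, Theorem~\ref{thm:dual} gives $\Theta(\eta)=-\partial J^c(\eta)\subset(0,\infty)$. Suppose that this set contains $\theta_1<\theta_2$. The unique $X\in S^c(\eta)$ lies in both sets $S^p(\theta_i)$. A worst-case plan $\gamma$ for $I^c(\eta,X)$ serves both penalized problems. Write $f_i=f_{\theta_i}$.

Make the capital explicit in the notation. By Lemma~\ref{lem:concave}, $J^p(\theta;w')$ is jointly concave on $(0,\infty)^2$. It is affine on $[\theta_1,\theta_2]\times\{w\}$. A supporting plane at the midpoint of this segment touches along the whole segment. So there is one $\lambda\ge0$ such that
\[
J^p(\theta_i;w')\le J^p(\theta_i;w)+\lambda(w'-w),\qquad w'>0,\quad i=1,2.
\]
By \eqref{eq:minorant}, Lemma~\ref{lem:classical}(1) applies to both $f_i$ with this $\lambda$.

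Put $H_i(r)=\sup_{x\ge0}\{f_i(x)-\lambda rx\}$. Almost surely,
\[
H_i(\rho)=f_i(X)-\lambda\rho X\qquad\text{and}\qquad-\lambda X\in\partial H_i(\rho).
\]
Thus the lower semicontinuous convex functions $H_1,H_2$ are finite, and have a common subgradient, at every point of a dense subset $R$ of the support of $\rho$, with $\rho\in R$ a.s. Since the support is an interval, their derivatives agree a.e.\ on the convex hull of $R$. So $H_1-H_2$ is constant there, and $f_1(X)-f_2(X)$ is a.s.\ constant.

By Lemma~\ref{lem:potential}(3), $f_1(x)-f_2(x)=(\theta_1-\theta_2)\varphi'(\sigma(y))$ holds $\gamma$-a.e. Hence $\sigma$ is $\nu$-a.e.\ constant. Step~1 gives $\eta\ge\bar\eta$, a contradiction.

\textbf{Step 4}: \textit{Proof of (3).}

By (2), $\theta(\cdot)$ is continuous and nonincreasing. Theorem~\ref{thm:dual}(3) gives $(J^p)'(\theta(\eta))=\eta$, so it is injective. If $\theta(0+)$ were finite, $(J^p)'$ would vanish there, and $\theta(0+)$ would belong to $\Theta(0)$. This contradicts (1). The equality of the solution sets is \eqref{eq:union}.
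\end{proof}

\begin{remark}
Since $\Theta(0)=\emptyset$ here, the maximum over $\theta$ in \citet[Theorem~4.1(1)]{GLM} must be read as a supremum when $\eta=0$.
\end{remark}

\section{\bf Sharpness of the results}\label{sec:sharp}

All utilities in this section are bounded and continuous, and $\cY$ is compact. When $\cY=\{0,1\}$ and $\varphi$ is regular, let $d(t)$ be the divergence of the law with mass $t$ at $1$. Let $t(\eta)$ be the inverse of $d$ on $(0,\nu_0(\{1\}))$. It is $C^1$ and has a negative derivative.

\subsection{The conditions on the pricing kernel and the divergence}

\begin{proposition}\label{prop:sharp}
Fix $\rho$, $w$, and a function $\varphi$ that is finite on $(0,\infty)$.
\begin{enumerate}
\item Suppose that $\rho$ has an atom or that $\varphi$ is not smooth. Then there are $\cY$, $\nu_0$, $\theta>0$ and a utility concave in $x$ such that $S^p(\theta)$ is infinite and the budget binds on it.
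\item Suppose that $\varphi$ is regular and the support of $\rho$ is not an interval. Then there are $\cY$, $\nu_0$, a utility concave in $x$, and $\eta\in(0,\bar\eta)$ such that $S^c(\eta)$ is a singleton and $J^c$ is not differentiable at $\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) If $\rho$ has an atom at $r$, take $U(x,y)=x\wedge K$, where $K\E[\rho\one_{\{\rho<r\}}]<w<K\E[\rho\one_{\{\rho\le r\}}]$. By the Neyman--Pearson lemma, the optimal decisions are the payoffs $K\one_{\{\rho<r\}}+\xi\one_{\{\rho=r\}}$ of price $w$ with $0\le\xi\le K$. There are infinitely many, since $\Omega$ is non-atomic.

Now let $\rho$ be atomless, and let $[p_0-\delta,p_0+\delta]\subset\partial\varphi(s_0)$ with $s_0,\delta>0$. Choose $R$ with $q=\mP(\rho\le R)\in(0,1\wedge s_0)$, and $K$ with $K\E[\rho\one_{\{\rho\le R\}}]>w$. Let $\cY=[0,R]\cup\{R+1\}$. Let $Y^*$ equal $\rho$ on $\{\rho\le R\}$ and $R+1$ elsewhere, and call its law $\nu^*$. Put
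\[
U_0(x,y)=(y\wedge R)(x\wedge K),\qquad W(X)=\inf_{Y\sim\nu^*}\E[U_0(X,Y)].
\]
Then $W(X)\le\E[U_0(X,Y^*)]\le\E[\rho X]$. By the Hardy--Littlewood inequality, equality holds for $X=z\one_{\{\rho\le r\}}$ with $z\le K$ and $r\le R$. Infinitely many of these payoffs have price $w$. So $W$ has infinitely many maximizers, and the budget binds on them.

Let $\nu_0$ equal $\nu^*/s_0$ on $[0,R]$, with the remaining mass at $R+1$. Define $G=p_0$ on $[0,R]$, and choose $G(R+1)\in\partial\varphi\big((1-q)/(1-q/s_0)\big)$. The subgradient inequalities and $\varphi'_\infty\ge p_0+\delta$ give
\[
D(\nu)-\int G\,\dd\nu\ge D(\nu^*)-\int G\,\dd\nu^*+\delta\,|\nu-\nu^*|([0,R]).
\]
On an extension of $\Omega$, a variable with law $\nu$ can be given the law $\nu^*$ by changing it on an event of probability at most $|\nu-\nu^*|([0,R])$. Also $0\le U_0\le RK$. Take $\theta=RK/\delta$ and $U=U_0-\theta G$. Then $\nu^*$ is a worst-case law for every $X$, and $I^p(\theta,X)-W(X)$ is constant.

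(2) Choose $r_1<r_2$ such that $[r_1,r_2]$ misses the support and $B=\{\rho<r_1\}$ has probability $p\in(0,1)$. Let $\cY=\{0,1\}$ and $\nu_0(\{1\})\in(p,1)$. Set $K=w/\E[\rho\one_B]$, $c=3Kr_2/p$, and
\[
U(x,0)=r_2(x\wedge K),\qquad U(x,1)=r_1(x\wedge K)+c.
\]
For $X^*=K\one_B$ we have
\[
I^c(\eta,X^*)=Kr_1p+K(r_2-r_1)(p-t(\eta))^++c\,t(\eta).
\]
At $\eta^*=d(p)$ this equals $\E[U(X^*,\one_B)]$. Since $X^*$ is the unique pointwise maximizer of $U(x,\one_B)-\rho x$, we get $S^c(\eta^*)=\{X^*\}$. The convex function $I^c(\cdot,X^*)$ has a kink at $\eta^*$, where it touches $J^c$ from below. So $J^c$ has a kink there too. Finally,
\[
J^c(d(p/2))\le Kr_2+cp/2<cp\le J^c(\eta^*),
\]
and hence $\eta^*<\bar\eta$.
\end{proof}

\subsection{The conditions on the radius and the utility}

In the next three examples, $\rho$ is uniform on $(0,2)$, $w=1$, and the divergence is KL.

\begin{example}[Uniqueness fails at radius zero]\label{ex:zero}
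Let $\cY=[0,8]$ and $U(x,y)=u(x+y)$, with
\[
u(s)=\min\{2s,\ s+4,\ 12\},\qquad\nu_0=\tfrac14\delta_0+\tfrac12\delta_4+\tfrac14\delta_8 .
\]
Define $Y$ by an independent randomization. On $\{\rho<1\}$, let $Y=4$ with probability $\rho$ and $Y=8$ otherwise. On $\{\rho\ge1\}$, let $Y=0$ with probability $\rho-1$ and $Y=4$ otherwise. Then $Y\sim\nu_0$, and the right derivative of $u$ satisfies $\E[u'_+(Y)\mid\mathcal F]=\rho$. By concavity,
\[
I^c(0,X)\le\E[u(Y)]+\E[\rho X]\le8 .
\]
We have $u(x+y)=u(y)+u'_+(y)x$ for $x\in[0,4]$ and $y\in\{0,4,8\}$. It follows that both $X\equiv1$ and $X=4\cdot\one_{\{\rho<1\}}$ attain the value $8$, and so do their convex combinations.

For $\eta>0$ the value is at most $8<12$, so adding a positive constant strictly improves any optimal decision. Thus the budget binds. By Theorem~\ref{thm:unique}(3), the optimal decision is unique for every $\eta>0$.
\end{example}

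\begin{example}[Exceptional radii occur without (M)]
Let $\cY=[0,2]$, $U(x,y)=y\,((x\wedge3)-1)$ and $G(y)=\frac32y^2-4y$. Let $\nu_0$ have density proportional to $e^{-G}$. Let $\nu^*$ be the uniform law, and put $\eta=D(\nu^*)>0$.

The choice $Y=\rho$ gives $I^c(\eta,X)\le\E[\rho X]-1\le0$. For $\theta\in[0,\frac12]$, the payoff $X_\theta=1+\theta(4-3\rho)$ lies in $[0,3]$ and has price $1$. The function
\[
y\mapsto U(X_\theta,y)+\theta G(y)=\theta\big(\tfrac32y^2-3\rho y\big)
\]
is minimized at $y=\rho$. Moreover, $D(\nu)-\eta=\mathrm{KL}(\nu,\nu^*)+\int G\,\dd(\nu-\nu^*)$, so $\int G\,\dd\nu\le\int G\,\dd\nu^*$ on $D_\eta$. Hence $I^c(\eta,X_\theta)\ge\E[U(X_\theta,\rho)]=0$. All the $X_\theta$ are optimal, and the budget binds.
\end{example}

\begin{example}[Non-uniqueness and a duality gap without concavity]
Let $\nu_0$ be uniform on $\cY=\{0,1\}$, and let
\[
U(x,1)=12,\qquad U(x,0)=v(x)=\min\{12,\ \max\{x,\ 4x-24\}\}.
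\]
Then $I^c(\eta,X)=12\,t(\eta)+\int_0^{1-t(\eta)}v(Q_X(s))\,\dd s$. Put $\eta^*=d(1/4)$ and $z=9\wedge Q_X(3/4)$. If $z=0$, the integral vanishes at $\eta^*$. Otherwise, since $v(x)/x$ is nondecreasing on $(0,9]$,
\[
\int_0^{3/4}v(Q_X(s))\,\dd s\le\frac{v(z)}z\Big(\E[X\wedge z]-\frac z4\Big)\le v(z)\Big(\frac1{\sqrt z}-\frac14\Big)\le1 .
\]
The middle inequality is the Neyman--Pearson bound $\E[X\wedge z]\le\sqrt z$. For $z\ge1$ it is attained only by $z\one_{\{\rho<2/\sqrt z\}}$. The last function of $z$ equals $1-(\sqrt z/2-1)^2$ on $(0,8]$. On $[8,9]$ its derivative is $2z^{-1/2}+12z^{-3/2}-1\ge1/9$, and its value at $9$ is $1$. Therefore $S^c(\eta^*)$ consists of exactly two payoffs,
\[
X_1=4\cdot\one_{\{\rho<1\}},\qquad X_2=9\cdot\one_{\{\rho<2/3\}}.
\]
So the exceptional set in Theorem~\ref{thm:generic} can be nonempty.

Near $\eta^*$ we have $I^c(\eta,X_1)=2+8t(\eta)$ and $I^c(\eta,X_2)=4$. Put $\theta_1=-8t'(\eta^*)>0$, and let $0<\theta<\theta_1$. Then $-\theta\in\partial J^c(\eta^*)$. If $\theta$ belonged to $\Theta(\eta^*)$, then $S^p(\theta)$ would contain some $X_i$, and $-\theta$ would be the derivative of $I^c(\cdot,X_i)$ at $\eta^*$. These derivatives are $-\theta_1$ and $0$. Hence
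\[
J^p(\theta)<\min_{\eta\ge0}\{J^c(\eta)+\theta\eta\}\qquad\text{for all }\theta\in(0,\theta_1).
\]
Without concavity, \citet[Remark~4.2]{GLM} obtain \eqref{eq:reverse} only on a restricted set of penalties. The example shows that a restriction is unavoidable.
\end{example}

\section{\bf Conclusion}\label{sec:concl}

A differentiable divergence determines the potential of the worst-case coupling. It thereby reduces the robust problem to a classical one with an effective utility. In a complete market, the absence of atoms in the pricing kernel then gives uniqueness of the decision, and the absence of gaps gives uniqueness of the multiplier. Neither conclusion needs strict concavity, and for regular divergences both hold generically without any concavity.

The reductions in Theorems~\ref{thm:effective} and~\ref{thm:generic} do not use completeness of the market, but Lemma~\ref{lem:classical} does. We leave open which incomplete markets admit uniqueness without strict concavity.

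\appendix

\section{Assumption validation for the market model}\label{app:market}

Let $A_\epsilon$ be the integrable supremum in \eqref{eq:growth}. For $X\in\cA(w)$ and any event $B$,
\[
\E[a(X)\one_B]\le\E[A_\epsilon\one_B]+\epsilon w .
\]
This proves uniform integrability.

Since $\Omega$ is non-atomic, there is a uniform variable $\xi$ with $\rho=Q_\rho(1-\xi)$. The Hardy--Littlewood inequality and the choice $X=Q_\mu(\xi)$ show that a law $\mu$ on $[0,\infty)$ belongs to $\cA_d$ if and only if
\[
\int_0^1Q_\mu(s)Q_\rho(1-s)\,\dd s\le w .
\]
This condition implies $Q_\mu(s)\le w/\int_0^{1-s}Q_\rho$, so $\cA_d$ is tight. Weak convergence implies a.e.\ convergence of quantiles, so $\cA_d$ is closed by Fatou's lemma.

\section{Approximation of a coupling on the given probability space}\label{app:coupling}

A plan $\gamma\in\Gamma_X$ need not be the law of $(X,Y)$ for a variable $Y$ on $\Omega$, because $X$ may generate $\mathcal F$. It can, however, be approximated by such laws.

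Partition $\cX$ into countably many Borel sets $B_j$ of diameter at most $1/k$. On each event $\{X\in B_j\}$ of positive probability, use non-atomicity to choose $Y_k$ with conditional law $\gamma(B_j\times\cdot)/\gamma(B_j\times\cY)$. Then the law of $(X,Y_k)$ has the same marginals as $\gamma$. For every bounded $1$-Lipschitz function $F$,
\[
\Big|\E[F(X,Y_k)]-\int F\,\dd\gamma\Big|\le\frac2k .
\]
Lemma~\ref{lem:compact} gives $\E[U(X,Y_k)]\to\int U\,\dd\gamma$. So the infima over plans and over random variables on $\Omega$ coincide.

\end{document}
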